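\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}

\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\1}{\mathds{1}}
\newcommand{\D}{\textup{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\KL}{KL}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title{Sampling of Convex Operators Valued in the Space of Square-Integrable Functions with Application to Risk-Averse Optimization}
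\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study sample approximations of convex operators from a Banach space to $\Lc_2$, which need not be given by integrands. Let $K$ be a compact convex set of decisions. All continuous convex operators have lower semicontinuous convex integrands on $K$ if and only if a $2$-summing norm $\pi(K)$ is finite. Our main result assumes that $K$ lies in the unit ball and that the values of the operator have $\Lc_2$-norm at most $\sigma$ on the ball of radius two. Then, for all decisions simultaneously, the empirical distribution of $n$ independent scenarios dominates the true distribution in the increasing convex order, up to an error of order $\sigma(1+\pi(K)+\gamma_2(K))/\sqrt n$. Here $\gamma_2$ is Talagrand's chaining functional. No envelope and no pathwise Lipschitz constant is required. The bound is optimal for every such set in a Hilbert space, where it is finite exactly on subsets of Hilbert--Schmidt ellipsoids. It is also optimal for the unit ball of every $d$-dimensional normed space, where its order is $\sigma\sqrt{d/n}$. We derive sample sizes for problems with law invariant $\Lc_1$-Lipschitz risk functionals and second-order stochastic dominance constraints.
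\end{abstract}

\section*{Introduction}

Risk-averse optimization problems are usually solved by replacing the probability measure with finitely many sampled scenarios. The theory behind this practice is written for integrands and relies on properties of their sample paths. Dentcheva and Ruszczy\'nski \cite{DR25} build their calculus of risk functionals on a more general object: a continuous convex operator from a Banach space to a space of integrable random variables. They describe its subgradients scenario by scenario when the operator comes from an integrand. Two questions remain. When does a convex operator come from an integrand? And are hypotheses on the operator alone enough to justify sampling?

We answer these questions for square-integrable costs. The model is
\begin{equation}
\label{problem}
\begin{aligned}
\min\; & \varrho\big(F(x)\big)\\
\text{subject to}\; & H^{(-2)}_{G(x)}(p)\ge H^{(-2)}_Y(p),\quad p\in J,\\
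& x\in K.
\end{aligned}
\end{equation}
The set $K$ is a compact convex subset of a Banach space $\Xf$, the operators $F$ and $-G$ are convex with values in $\Lc_2=\Lc_2(\Omega,\Fc,P)$, and $\varrho$ is a risk functional. The symbol $H^{(-2)}_Z(p)$ denotes the integral of the quantile function of $Z$ over $(0,p)$, and $J\subset(0,1]$. The constraints thus express second-order dominance over a benchmark $Y$, in its inverse form \cite{DR03,DR06}.

An example to keep in mind is $F(x)=\max_{t\le1}\int_0^t x\,\D W$, with a Brownian motion $W$ and $x\in\Lc_2(0,1)$. This operator is convex and Lipschitz continuous, but no version of it has continuous sample paths on $\Lc_2(0,1)$.

The first question is settled in Theorem \ref{t:version}. A $2$-summing norm $\pi(K)$ decides whether all continuous convex operators have convex integrands $f$ on $K$. For the second question we draw independent scenarios $\omega_1,\dots,\omega_n$ and consider
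\begin{equation}
\label{Delta}
\Delta_n=\sup_{x\in K,\;\eta\in\Rb}\Big[\int\big(F(x)-\eta\big)_+\,\D P-\frac1n\sum_{i=1}^n\big(f(x,\omega_i)-\eta\big)_+\Big].
\end{equation}
This is the largest amount by which the sample understates a tail of the cost. It controls both the quality and the feasibility of a sample-based solution of \eqref{problem}. Suppose $K$ lies in the unit ball and $\|F(x)\|_2\le\sigma$ whenever $\|x\|\le2$. For the integrand of Theorem \ref{t:version}, and for any continuous one, our main result, Theorem \ref{t:main}, states that
\begin{equation}
\label{main-intro}
\big(\Eb\Delta_n^2\big)^{1/2}\le C\sigma\,\frac{1+\pi(K)+\gamma_2(K)}{\sqrt n},
\end{equation}
with an absolute constant $C$. The term $\pi(K)$ is already needed for linear operators, and $\gamma_2(K)$ is the term one expects from a Gaussian process. Nothing else is paid for nonlinearity or heavy tails.

The estimate is one-sided by nature. Under the same hypotheses the deviation in the opposite direction can be exponential in the dimension (Example \ref{e:upper}), so \eqref{main-intro} cannot be obtained from a two-sided uniform law of large numbers. In Hilbert spaces it leads to an alternative. If $K$ lies in a Hilbert--Schmidt ellipsoid, then $\Delta_n$ is of order $n^{-1/2}$ for every continuous convex operator. Otherwise $\Delta_n=+\infty$ for all $n$, already for some linear operator.

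The classical sample size estimates assume light tails and a random Lipschitz constant \cite[Ch.~5]{SDR}. The closest result for heavy tails is due to Oliveira and Thompson \cite{OT}. It does not require convexity, but it multiplies an entropy integral by the $\Lc_2$-norm of the pathwise Lipschitz constant. This norm is $\sqrt d$ for standard Gaussian linear costs in $\Rb^d$, and exponential in $d$ in Example \ref{e:upper}. Liu and Tong \cite{LiuTong} remove the entropy for strongly convex or regularized risk-neutral problems with deterministic constraints. Carmon, Livni, and Yehudayoff \cite{CLY} treat uniformly Lipschitz integrands, and we share their idea of exploiting the nonnegativity of Bregman remainders. Oliveira \cite{Oliveira} showed that lower deviations of quadratic forms are insensitive to heavy tails. Bartl and Mendelson \cite{BM22,BM25} reach Gaussian rates under heavy tails by replacing the sample average with other procedures. Sampling of risk functionals and dominance constraints, for given integrands, is analyzed in \cite{BT,HHM,Kr,MS}. To our knowledge, a bound of the type \eqref{main-intro} for the plain sample average is new, also in finite dimensions.

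Our proof discloses the worst decision gradually and follows tangents of the operator along the resulting martingale. Chaining with mutual information goes back to \cite{AAV,ZTL}; see \cite{Liu} for its rate--distortion form. Lemma \ref{l:mixture} is a consequence of the optimality conditions of rate--distortion theory \cite{Blahut}, in the spirit of the decompositions in \cite{Eldan}. We also borrow the choice of scales by interpolation \cite{vH}, adaptive truncation \cite{Oss}, and Gaussian perturbation of a random parameter \cite{CG,Oliveira}. The main new step concerns scenarios in which a tangent becomes too steep. We add these scenarios to the filtration, and the orthogonality of martingale increments then pays for all scales together.

Throughout, $B$ is the closed unit ball of $\Xf$, the set $K$ is nonempty, compact, and convex, and $P$ is atomless unless stated otherwise. We write $Ph=\int h\,\D P$ and $P_nh=n^{-1}\sum_ih(\omega_i)$. The symbols $\Eb$ and $\Pb$ refer to the sample, whose probability space is completed. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

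\section{Representation of a Convex Operator by an Integrand}
\label{s:version}

Convexity of an $\Lc_2$-valued operator $F$ refers to the almost sure order, so the exceptional null set may depend on the points involved. A \emph{subgradient} of $F$ at $x$ is a bounded linear operator $S:\Xf\to\Lc_2$ with $S(y-x)\le F(y)-F(x)$ for all $y$ in the domain. Subgradients exist at interior points of continuity; see \cite[Thm.~6]{Val} or \cite[Thm.~1.1]{DR25}.

\begin{lemma}
\label{l:Lip}
Suppose $F$ is convex on $2B$ and $\|F(x)\|_2\le\sigma$ there. Then $F$ is continuous at every point of $B$ and $3\sigma$-Lipschitz on $B$. Its subgradients at points of $B$ have norm at most $3\sigma$.
\end{lemma}
\begin{proof}
Let $x,h\in B$ and $0<t\le1$, and let $S$ be any subgradient at $x$. Both $t^{-1}[F(x+th)-F(x)]$ and $Sh$ lie between $F(x)-F(x-h)$ and $F(x+h)-F(x)$. Their absolute values are thus at most $|F(x)|+|F(x+h)|+|F(x-h)|$.
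\end{proof}

\begin{definition}
The number $\pi(K)\in[0,\infty]$ is the least constant such that
\begin{equation}
\label{pi}
\sum_j\max_{x\in K}x_j^*(x)^2\le\pi(K)^2\sup_{h\in B}\sum_jx_j^*(h)^2
\end{equation}
for all finite families $x_j^*\in\Xf^*$.
\end{definition}

This is the $2$-summing norm of the restriction map from $\Xf^*$ to the continuous functions on $K$. If it is finite, the Pietsch domination theorem \cite[Thm.~2.12]{DJT} gives a probability measure $\nu$ on the unit ball of $\Xf^{**}$ such that
\begin{equation}
\label{Pietsch}
\max_K|x^*|\le q(x^*):=\pi(K)\Big(\int x^{**}(x^*)^2\,\nu(\D x^{**})\Big)^{1/2},\qquad x^*\in\Xf^*.
\end{equation}

\begin{lemma}
\label{l:Euclid}
If $\pi(K)<\infty$, then $\lin K$ carries an inner product norm $|\cdot|$ with $|x|\le1$ on $K$ and with the following property. Let $s:\Omega\to\Xf^*$ be a simple function, and let $|s(\omega)|$ be the dual norm of the restriction of $s(\omega)$ to $\lin K$. Then
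\begin{equation}
\label{summing}
P|s|^2\le\pi(K)^2\sup_{h\in B}\|s(h)\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $|x|=\sup\{x^*(x):q(x^*)\le1\}$. Being dual to a Hilbertian seminorm, this is an inner product norm on the subspace where it is finite. By \eqref{Pietsch}, $|x|\le1$ on $K$. Moreover, $|x^*|\le q(x^*)$. Integration with respect to $P$ and $\nu$, together with the weak$^*$ density of $B$ in the unit ball of $\Xf^{**}$, gives \eqref{summing}.
\end{proof}

A \emph{version} of $F$ on $K$ is a jointly measurable function $f:K\times\Omega\to(-\infty,+\infty]$ such that $f(x,\cdot)=F(x)$ a.s.\ for every $x\in K$. For linear operators, the next theorem belongs to the radonification theory of Sazonov and Schwartz \cite{Saz,Sch}. Subgradients carry it over to convex operators.

\begin{theorem}
\label{t:version}
\textup{(a)} Suppose $\pi(K)<\infty$. Let $F$ be convex on a convex neighborhood of $K$ and continuous at every point of $K$. Then $F$ has a version on $K$ whose paths are convex and lower semicontinuous.

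\textup{(b)} Suppose $\pi(K)=\infty$. Then there is a bounded linear operator $S:\Xf\to\Lc_2$ with values of mean zero, such that $\inf_{x\in K}P_nf(x)=-\infty$ a.s.\ for every version $f$ of $S$ and every $n$. In particular, no version has lower semicontinuous paths.
\end{theorem}
\begin{proof}
Let $D$ be a countable dense subset of $K$.

(a) Consider first a bounded linear operator $S$. Choose increasing finite algebras $\Fc_m$ which generate a $\sigma$-algebra making all $Sx$, $x\in D$, measurable. The conditional expectation of $Sh$ given $\Fc_m$ has the form $s_m(h)$, with a simple function $s_m:\Omega\to\Xf^*$. By \eqref{summing}, the restrictions of $s_m$ to $\lin K$ form a Hilbert-space-valued martingale with $P|s_m|^2\le\pi(K)^2\|S\|^2$. It converges almost surely, hence uniformly on $K$. The limit $s$ is a version of $S$ with continuous affine paths, and
\begin{equation}
\label{lin-env}
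\big\|\max_K|s(x)|\big\|_2\le\pi(K)\|S\|.
\end{equation}
Now choose a subgradient $S_y$ of $F$ at every $y\in D$. Let $\ell_y$ be a continuous affine version of $x\mapsto F(y)+S_y(x-y)$, and set
\begin{equation}
\label{tangent}
f(x,\omega)=\sup_{y\in D}\ell_y(x,\omega).
\end{equation}
Fix $x\in K$. Then $f(x,\cdot)\le F(x)$ a.s. By Lemma \ref{l:Lip}, rescaled to a ball around $x$ on which $F$ is bounded, $\ell_y(x)\to F(x)$ in $\Lc_2$ as $y\to x$ in $D$. Hence $f(x,\cdot)=F(x)$ a.s.

(b) Concatenating rescaled finite families, we find $x_j^*\in\Xf^*$ such that $\sum_jx_j^*(h)^2\le1$ on $B$, while $\alpha_j=\max_K|x_j^*|>0$ satisfy $\sum_j\alpha_j^2=\infty$. Put $q_j=\alpha_j^2/(2\sum_{i\le j}\alpha_i^2)$. Then $q_j\le1/2$, $\sum_jq_j=\infty$, and $\alpha_j^2/q_j\to\infty$. Let $\xi_j$ be independent, equal to $\pm q_j^{-1/2}$ with probability $q_j/2$ each, and zero otherwise. Define $Sx=\sum_j\xi_jx_j^*(x)$.

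Almost surely, $P_nf(x)=\sum_j(P_n\xi_j)x_j^*(x)$ for all $x\in D$. The variables $P_n\xi_j$ are independent and symmetric, and $|P_n\xi_j|=q_j^{-1/2}/n$ with probability at least $2^{1-n}q_j$. By the Borel--Cantelli lemma, $\sup_j\alpha_j|P_n\xi_j|=\infty$ a.s. L\'evy's inequality for the largest summand \cite[Prop.~2.3]{LT}, applied on finite subsets of $D$, shows that $\sup_D|P_nf|=\infty$ with probability at least $1/2$. By symmetry, the tail event $\inf_DP_nf=-\infty$ has positive probability, and thus probability one.
\end{proof}

We call \eqref{tangent} a \emph{tangent version}. A version is \emph{regular} if, outside one null set, it majorizes some tangent version on $K$. When $\pi(K)<\infty$, every version with continuous paths is regular: it majorizes each $\ell_y$ on $D$, and therefore on $K$. Our results thus apply in particular to the convex integrands of \cite{DR25}.

\section{Gradual Disclosure of a Random Decision}
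\label{s:disclosure}

An increasing sequence of partitions $\Ac_0,\Ac_1,\dots$ of $K$ is \emph{admissible} if $\Ac_0=\{K\}$ and $\Ac_m$ has at most $2^{2^m}$ cells. Let $A_m(x)$ be the cell of $\Ac_m$ containing $x$. Talagrand's functional \cite{Tal} is
\[
\gamma_2(K)=\inf\ \sup_{x\in K}\ \sum_{m\ge0}2^{m/2}\diam A_m(x),
\]
with the infimum over admissible sequences and diameters in the norm of $\Xf$. We set
\[
\Gamma=1+\pi(K)+\gamma_2(K).
\]

\begin{assumption}
\label{a:main}
The set $K$ is contained in $B$ and $\Gamma<\infty$. The operator $F:2B\to\Lc_2$ is convex and $\|F(x)\|_2\le\sigma$ for all $x\in2B$.
\end{assumption}

We denote relative entropy by $\KL$, mutual information by $I(\cdot\,;\cdot)$, and the mean of a measure $\nu$ by $m(\nu)$. The next lemma splits a measure into sub-Gaussian components. The information spent is bounded by the variance removed.

\begin{lemma}
\label{l:mixture}
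Let $\mu$ be a finitely supported probability measure on a Euclidean space, and let $t>0$. Then $\mu$ is a finite mixture $\sum_j\alpha_j\nu_j$ such that
\begin{gather}
\int e^{\langle v,x-m(\nu_j)\rangle}\,\nu_j(\D x)\le e^{|v|^2/(2t)}\quad\text{for all $v$ and $j$},\label{mix1}\\
\sum_j\alpha_j\KL(\nu_j\|\mu)\le\frac t2\sum_j\alpha_j|m(\nu_j)-m(\mu)|^2.\label{mix2}
\end{gather}
\end{lemma}
\begin{proof}
By scaling we may take $t=1$. The function $\Phi(\nu)=\KL(\nu\|\mu)-|m(\nu)|^2/2$ is continuous on the simplex of probability measures on the support of $\mu$. Its convex envelope at $\mu$ is attained by a finite mixture $\sum_j\alpha_j\nu_j=\mu$ with $\alpha_j>0$. The inequality $\sum_j\alpha_j\Phi(\nu_j)\le\Phi(\mu)$ is \eqref{mix2}.

Since $\mu$ is in the relative interior of the simplex, the envelope has a subgradient there. Thus there is a function $\phi$ with $\Phi(\nu)\ge\int\phi\,\D\nu$ for all $\nu$, and with equality at every $\nu_j$. As $-|m|^2/2\le|y|^2/2-\langle y,m\rangle$, we obtain
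\[
\KL(\nu\|\mu)-\int\big(\phi(x)+\langle y,x\rangle-|y|^2/2\big)\,\nu(\D x)\ge0\quad\text{for all $\nu$ and $y$},
\]
with equality for $\nu=\nu_j$ and $y=m(\nu_j)$. By the Gibbs variational principle, the function $\exp(\phi(x)+\langle y,x\rangle-|y|^2/2)$ has $\mu$-integral at most one for every $y$. For $y=m(\nu_j)$ it is the density of $\nu_j$. The choice $y=m(\nu_j)+v$ now gives \eqref{mix1}.
\end{proof}

For the next two lemmas we fix a finite set $K_0\subset K$. We equip $E=\lin K_0$ with the norm $|\cdot|$ of Lemma \ref{l:Euclid} and identify functionals on $E$ with vectors. We also fix a finite list $\chi^1\le\chi^2\le\dots\le\chi^r$ of convex, nondecreasing, $1$-Lipschitz functions on $\Rb$ which vanish at zero. Finally, we put $t_k=2^k$.

\begin{lemma}
\label{l:chain}
Let Assumption \textup{\ref{a:main}} hold with $\sigma=1$. Let $N$ be a discrete random element, and let $X\in K_0$ and $\chi\in\{\chi^1,\dots,\chi^r\}$ be functions of $N$. On an enlarged probability space there exist finitely valued random variables $U_0,U_1,\dots$, where $U_0$ is constant and $U_k$ determines $U_{k-1}$, and members $\chi_k$ of the list, where $\chi_k$ is a function of $U_k$ and $\chi^1=\chi_0\le\chi_1\le\dots\le\chi$, such that the quantities
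\[
a_k=\Eb[X|U_k],\quad I_k=I(N;U_k),\quad e_k=\|X-a_k\|+\big\|\chi(F(X))-\chi_k(F(X))\big\|_2
\]
satisfy
\begin{gather}
\Eb\big[e^{\langle v,X-a_k\rangle}\,\big|\,U_k\big]\le e^{|v|^2/(2t_k)},\qquad v\in E,\ k\ge0,\label{subG}\\
\sum_{k\ge1}I_k/t_k\le C,\qquad\sum_{k\ge0}t_k\,\Eb e_k^2\le C\Gamma^2.\label{budget}
\end{gather}
\end{lemma}
\begin{proof}
For $k=0$, \eqref{subG} is Hoeffding's lemma, because $|X|\le1$. Also, $e_0\le4$. At each stage $k\ge1$ we append three labels to $U_{k-1}$.

\emph{The first label is a cell.} Take an admissible sequence for which $\delta_m(x)=\diam A_m(x)$ satisfies $\sum_m2^{m/2}\delta_m(x)\le\Gamma$ on $K$. Let $m_k(x)$ be the least $m$ with $\delta_m(x)\le\Gamma2^{m/2}/t_k$. The sets $Q_k(x)=A_{m_k(x)}(x)$ form a partition of $K$, and we disclose $Q_k=Q_k(X)$. Assigning the weight $2^{-m-1-2^m}$ to each cell of $\Ac_m$ shows that the entropy of $Q_k$ is at most $2\,\Eb\,2^{m_k(X)}$.

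If $m_k=m$, then $t_k\delta_m\le\Gamma2^{m/2}$. If also $m\ge1$, then $1/t_k<\delta_{m-1}2^{-(m-1)/2}/\Gamma$. Summing geometric series for each fixed $m$, we obtain, at every $x$,
\begin{equation}
\label{cells}
\sum_{k\ge1}\frac{2^{m_k}}{t_k}\le1+\frac4\Gamma\sum_m2^{m/2}\delta_m\le5,\qquad
\sum_{k\ge1}t_k\delta_{m_k}^2\le2\Gamma\sum_m2^{m/2}\delta_m\le2\Gamma^2.
\end{equation}

\emph{The second label approximates $\chi$.} Fix a point in each cell, and let $Z$ be the value of $F$ at the point of $Q_k$. The numbers $P(|Z|\chi^j(Z))$ lie in $[-1,1]$ and are nondecreasing in $j$. Divide $[-1,1]$ into $2t_k^2$ equal intervals and disclose the one containing $P(|Z|\chi(Z))$. Let $\chi_k'$ be the first member of the list whose number falls in that interval. Then $0\le\chi(Z)-\chi_k'(Z)\le2|Z|$, and so $\|\chi(Z)-\chi_k'(Z)\|_2^2\le2/t_k^2$. We set $\chi_k=\max(\chi_{k-1},\chi_k')$.

\emph{The third label is a component.} Let $\mu$ be the conditional law of $X$ given all labels disclosed so far. Decompose $\mu$ by Lemma \ref{l:mixture} with $t=t_k$. Using fresh randomness, draw the index $j$ with probability $\alpha_j\nu_j(\{X\})/\mu(\{X\})$. The conditional law of $X$ becomes $\nu_j$, which proves \eqref{subG}.

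The third label depends on $N$ only through $X$ and the earlier labels. The chain rule for information, \eqref{mix2}, and the orthogonality of martingale increments give
\[
I_k-I_{k-1}\le2\,\Eb\,2^{m_k(X)}+\log(2t_k^2)+\frac{t_k}2\,\Eb|a_k-a_{k-1}|^2.
\]
We have $\sum_kI_k/t_k=2\sum_k(I_k-I_{k-1})/t_k$ and $\sum_k\Eb|a_k-a_{k-1}|^2\le1$. Hence \eqref{cells} yields the first bound in \eqref{budget}. The point $a_k$ lies in the convex hull of $Q_k$, so Lemma \ref{l:Lip} gives $e_k\le7\diam Q_k+\sqrt2/t_k$. The second bound follows from \eqref{cells} as well.
\end{proof}

\section{Empirical Distributions of a Convex Operator}
\label{s:main}

We first treat a finite probability space and a Poisson sample. In this case $F(x)=f(x,\cdot)$, with ordinary convex functions $f(\cdot,\omega)$. Let $N$ be a Poisson random measure on $\Omega$ with intensity $nP$, and write $Nh=\int h\,\D N$. We use the formula $\Eb e^{N\phi}=\exp(nP(e^\phi-1))$ and the entropy inequality
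\begin{equation}
\label{DV}
\Eb_{\Pb}W\le\KL(\Pb\|\Qb)+\log\Eb_{\Qb}e^W .
\end{equation}

\begin{lemma}
\label{l:Poisson}
Suppose $\Omega$ is finite, all its points have positive probability, and Assumption \textup{\ref{a:main}} holds with $\sigma=1$. Then
\[
\Eb\max_{x\in K_0,\;j\le r}\,(nP-N)\,\chi^j(f(x))\le C\Gamma\sqrt n .
\]
\end{lemma}
\begin{proof}
Let $(X,\chi)$ be a maximizer, chosen as a function of $N$, and apply Lemma \ref{l:chain}. Set
\[
\lambda=\Gamma\sqrt n,\qquad\theta_k=\lambda/\sqrt{t_k},\qquad M_k=\lambda/t_k=\theta_k^2/\lambda .
\]
For a random function $h$ on $\Omega$, write $\Dc(h)=\Eb[(nP-N)h]$. We have to prove that $\Dc(g)\le C\lambda$ for $g=\chi(f(X))$. Note that $n\Gamma^2/\lambda=\lambda$, and that $\sum_{k\ge1}M_kI_k\le C\lambda$ by \eqref{budget}.

\emph{Step 1: subgradients along the martingale.} Fix subgradients $s(a,\omega)\in\Xf^*$ of $f(\cdot,\omega)$ at all $a\in B$. Let $\bar k$ be the first index with $\theta_{\bar k}<1$. Define the random functions
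\[
\kappa_k=\max\big(1,|s(a_0)|,\dots,|s(a_k)|\big),\qquad\kappa=\kappa_{\bar k},\qquad\tau=\min\{k\ge0:\kappa_k>\theta_k\}.
\]
Then $\tau\le\bar k$, and the set $\{\tau=k\}\subset\Omega$ is determined by $U_k$. We claim that
\begin{equation}
\label{kappa}
\Eb P\kappa^2\le C\Gamma^2,\qquad\text{and hence}\qquad n\,\Eb PM_\tau\le\frac n\lambda\,\Eb P\kappa^2\le C\lambda .
\end{equation}
For $a,h\in B$, convexity gives
\[
s(a)(h)\le f(h)+f(2a)-2f(a)\le f(h)+\beta(a),
\]
where $\beta(a)=f(2a)+2f(-a)-4f(0)$. The function $\beta$ is convex and $\|\beta(a)\|_2\le7$. By Jensen's inequality,
\[
\beta(a_k)\le\beta^*:=\max_{j\le\bar k}\Eb\big[|\beta(X)|\,\big|\,U_j\big],\qquad k\le\bar k.
\]
Doob's inequality, applied for each $\omega$, gives $\Eb\|\beta^*\|_2^2\le196$.

We now paste subgradients scenario by scenario, as in \cite[Lem.~1.1]{DR25}, except that they are taken at different points. For a fixed realization of $(a_k)$, let $\hat s(\omega)$ be one of the functionals $s(a_k,\omega)$, $k\le\bar k$, with the largest norm $|\cdot|$. Then $|\hat s(h)|\le|f(h)|+|f(-h)|+\beta^*$ for all $h\in B$. By \eqref{summing}, $P|\hat s|^2\le\pi(K)^2(2+\|\beta^*\|_2)^2$. This proves \eqref{kappa}.

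\emph{Step 2: decomposition.} Multiplying $s(a_k,\omega)$ by a slope of $\chi_k$ at $f(a_k,\omega)$, which lies in $[0,1]$, we obtain a subgradient $z_k$ of $\chi_k\circ f$ at $a_k$. Put
\begin{gather*}
\ell_k(x)=\chi_k(f(a_k))+\langle z_k,x-a_k\rangle,\qquad d_k=a_k-a_{k-1},\\
R_k=\ell_k(a_k)-\ell_{k-1}(a_k),\qquad V_k=g-\ell_k(X).
\end{gather*}
Since $\chi_{k-1}\le\chi_k\le\chi$, both $R_k$ and $V_k$ are nonnegative. By Lemma \ref{l:Lip}, $\|g-\ell_k(a_k)\|_2\le3e_k$. The same lemma then shows that $\|V_k\|_2\le6e_k$, and that $\|R_k\|_2$ and $\|\langle z_{k-1},d_k\rangle\|_2$ are at most $6(e_{k-1}+e_k)$. Thus \eqref{budget} yields
\begin{equation}
\label{squares}
\sum_{k\ge1}\frac n{M_k}\,\Eb\Big[\|R_k\|_2^2+\|V_{k-1}\|_2^2+\|\langle z_{k-1},d_k\rangle\|_2^2\Big]\le C\lambda .
\end{equation}
With $\tau'=\max(\tau-1,0)$, telescoping gives
\begin{equation}
\label{telescope}
g=\ell_0(a_0)+V_{\tau'}+\sum_{k\ge1}\1_{\{\tau>k\}}R_k+\sum_{k\ge1}\1_{\{\tau\ge k\}}\langle z_{k-1},d_k\rangle+\langle z_{\tau'},X-a_\tau\rangle .
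\end{equation}
The first term is deterministic, so $\Dc(\ell_0(a_0))=0$. For the second term we use $V_{\tau'}\ge0$, \eqref{kappa}, and \eqref{squares}:
\[
\Dc(V_{\tau'})\le n\,\Eb PV_{\tau'}\le n\,\Eb P\big(M_\tau+V_{\tau'}^2/M_\tau\big)\le C\lambda .
\]

\emph{Step 3: the increments.} Let $h$ be a function on $\Omega$ determined by $U_k$, and put $\phi=-h/M_k$. Apply \eqref{DV} to $W=N\phi-nP(e^\phi-1)$, with $\Pb$ the joint law of $(N,U_k)$ and $\Qb$ the product of its marginals. As $\Eb_\Qb e^W=1$, we get
\begin{equation}
\label{info}
\Dc(h)\le M_kI_k+nM_k\,\Eb P\psi(-h/M_k),\qquad\text{where }\psi(u)=e^u-1-u .
\end{equation}
For $u\le0$ we have $\psi(u)\le u^2/2$. Hence \eqref{info} and \eqref{squares} give $\sum_k\Dc(\1_{\{\tau>k\}}R_k)\le C\lambda$.

Next, take $h_k=\1_{\{\tau\ge k\}}\langle z_{k-1},d_k\rangle$. The set $\{\tau\ge k\}$ is determined by $U_{k-1}$, and $|z_{k-1}|\le\theta_{k-1}$ on it. Fix $\omega$. By \eqref{subG} and Jensen's inequality, the variable $u=-h_k(\omega)/M_k$ is sub-Gaussian given $U_{k-1}$, with variance parameter
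\[
\rho^2=\1_{\{\tau\ge k\}}\frac{|z_{k-1}|^2}{t_{k-1}M_k^2}\le4\min\big(1,\kappa^2/\theta_{k-1}^2\big).
\]
We have $\psi(u)\le u^2+u^4e^{|u|}$, and the Cauchy--Schwarz inequality gives $\Eb[u^4e^{|u|}\,|\,U_{k-1}]\le C\rho^4$. Therefore,
\[
\Dc(h_k)\le M_kI_k+\frac n{M_k}\Eb\|h_k\|_2^2+\frac{Cn}\lambda\,\Eb P\Big[\theta_{k-1}^2\min\big(1,\kappa^4/\theta_{k-1}^4\big)\Big].
\]
The numbers $\theta_k^2$ form a geometric sequence, so $\sum_k\theta_k^2\min(1,\kappa^4/\theta_k^4)\le4\kappa^2$. By \eqref{kappa} and \eqref{squares}, $\sum_k\Dc(h_k)\le C\lambda$.

\emph{Step 4: the stopped tangents.} It remains to treat the last term of \eqref{telescope}. The set $\{\tau=0\}$ and the function $z_0$ are deterministic, and $|X-a_0|\le2$. Hence
\[
\Dc\big(\1_{\{\tau=0\}}\langle z_0,X-a_0\rangle\big)\le4nP\big(\1_{\{\kappa_0>\lambda\}}\kappa_0\big)\le\frac{4n}\lambda P\kappa_0^2\le C\lambda .
\]
For $k\ge1$ let $w_k=\1_{\{\tau=k\}}z_{k-1}$. This function is determined by $U_k$, and $|w_k|\le\theta_{k-1}$.

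For $k\ge0$, let $\Gc_k$ be generated by $U_k$ and by the restriction of $N$ to $\{\tau\le k\}$. These $\sigma$-algebras increase. Thus $b_k=\Eb[X|\Gc_k]$ is a martingale, and
\begin{equation}
\label{bk}
\sum_{k\ge1}\Eb|b_k-b_{k-1}|^2\le1 .
\end{equation}
Let $Y_k=b_k+\xi/\sqrt{t_k}$, where $\xi$ is an independent standard Gaussian vector in $E$. Since $\Eb[X-a_k|U_k]=0$ and the vector $Nw_k$ is $\Gc_k$-measurable,
\[
\Dc\big(\langle w_k,X-a_k\rangle\big)=-\Eb\langle Nw_k,Y_k-a_k\rangle=M_k\,\Eb N\phi,
\]
where $\phi=-\langle w_k,Y_k-a_k\rangle/M_k$.

Let $\Pb$ be the law of $(N,U_k,Y_k)$. Define $\Qb$ as follows. The variables $N$ and $U_k$ are independent, with their original marginal laws. Given them, $Y_k$ is Gaussian with mean $b_{k-1}$ and covariance $t_k^{-1}\mathrm{Id}$. Here $b_{k-1}$ is regarded as a fixed function of $U_{k-1}$ and of the restriction of $N$ to $\{\tau<k\}$, defined arbitrarily on null configurations. Then
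\[
\KL(\Pb\|\Qb)=I_k+\frac{t_k}2\,\Eb|b_k-b_{k-1}|^2 .
\]
A Poisson measure has independent restrictions to disjoint sets. Hence, under $\Qb$ and given $U_k$, the restriction of $N$ to $\{\tau=k\}$ is Poisson and independent of $Y_k$. It follows that $\Eb_\Qb\exp(N\phi-nP(e^\phi-1))=1$.

Under $\Pb$, inequality \eqref{subG} and Jensen's inequality give, for every $\omega$,
\[
\Eb\big[e^{\phi(\omega)}\,\big|\,U_k\big]\le\exp\Big(\frac{|w_k(\omega)|^2}{t_kM_k^2}\Big)\le1+e^2\,\1_{\{\tau(\omega)=k\}} .
\]
By \eqref{DV},
\[
\Dc\big(\langle w_k,X-a_k\rangle\big)\le M_kI_k+\frac\lambda2\,\Eb|b_k-b_{k-1}|^2+e^2nM_k\,\Eb P\{\tau=k\}.
\]
The sum over $k$ is at most $C\lambda$, by \eqref{budget}, \eqref{bk}, and \eqref{kappa}. All terms of \eqref{telescope} have now been estimated.
\end{proof}

We return to a general probability space and a sample of fixed size.

\begin{theorem}
\label{t:main}
Suppose Assumption \textup{\ref{a:main}} holds and $f$ is a regular version of $F$ on $K$. Then, for every $n\ge1$, the deviation \eqref{Delta} satisfies
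\begin{equation}
\label{main}
\big(\Eb\Delta_n^2\big)^{1/2}\le\frac{C\sigma\Gamma}{\sqrt n}.
\end{equation}
Moreover, $PF(x)\le P_nf(x)+\Delta_n$ for all $x\in K$.
\end{theorem}
\begin{proof}
The last assertion follows by letting $\eta\to-\infty$, and $\Delta_n\ge0$ by letting $\eta\to+\infty$. We may assume that $\sigma=1$ and that $f$ is a tangent version.

We first consider finitely many functions $g=\chi^j(F(x))$, with $x\in K_0$, and put
\[
v_m=\Eb\max_g\sum_{i\le m}\big(Pg-g(\omega_i)\big).
\]
By Jensen's inequality, $0=v_0\le v_1\le\cdots$. Let $\nu$ be an independent Poisson variable with mean $n$. Then $\Pb\{\nu\ge n\}\ge1/2$ and $\Eb|\nu-n|\le\sqrt n$, while $|Pg|\le1$. If $\Omega$ is finite, Lemma \ref{l:Poisson} with $N=\sum_{i\le\nu}\delta_{\omega_i}$ gives $v_n\le2\,\Eb v_\nu\le C\Gamma\sqrt n$. For general $\Omega$, we replace $F$ by its conditional expectations on finite algebras. They satisfy Assumption \ref{a:main}, and they can be chosen to converge to $F$ in $\Lc_2$ at the points of $K_0$. So the bound on $v_n$ persists.

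The function $u\mapsto\max(u,\eta)-\eta_+$ differs from $(u-\eta)_+$ by a constant. It is convex, nondecreasing, $1$-Lipschitz, and vanishes at zero. It depends monotonically on $\eta$ on each of the half-lines $\eta\ge0$ and $\eta\le0$. Take a finite set of thresholds containing $0$. From now on, $g$ runs over the functions $\max(F(x),\eta)-\eta_+$ with these thresholds and $x\in K_0$. Let
\[
Z=\max_g\sum_{i\le n}\big(Pg-g(\omega_i)\big).
\]
Then $Z$ is at most the sum of the maxima over the two half-lines, minus one term that they have in common. That term has mean zero, and therefore $0\le\Eb Z\le C\Gamma\sqrt n$.

Fix one of the tangents $\ell_y$ in \eqref{tangent} and let $\Lambda=\max_K|\ell_y|$. By \eqref{lin-env}, $\|\Lambda\|_2\le C\Gamma$, and every $g$ satisfies $g\ge-\Lambda$. Let $Z_i'$ be the value of $Z$ after $\omega_i$ is replaced with an independent copy $\omega_i'$. If $\hat g$ attains the maximum in $Z$, then $Z-Z_i'\le|\hat g(\omega_i')|+\Lambda(\omega_i)$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} yields
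\[
\operatorname{Var}Z\le\sum_i\Eb(Z-Z_i')_+^2\le2n\big(1+\|\Lambda\|_2^2\big).
\]
Thus $\Eb Z^2\le Cn\Gamma^2$. By monotone convergence, \eqref{main} holds for every operator which satisfies Assumption \ref{a:main}, if we use a version with continuous paths.

Finally, enumerate $D=\{y_1,y_2,\dots\}$ and define
\[
F_m(x)=\max_{j\le m}\big[F(y_j)+S_{y_j}(x-y_j)\big],\qquad x\in2B.
\]
This convex operator lies between $F_1$ and $F$, so Lemma \ref{l:Lip} gives $\|F_m(x)\|_2\le11$. It has the continuous version $\max_{j\le m}\ell_{y_j}\le f$. On $K$ we also have $\|F(x)-F_m(x)\|_2\le6\min_{j\le m}\|x-y_j\|$, which tends to zero uniformly. Consequently, $\Delta_n$ is at most the lower limit of the deviations of the operators $F_m$. Fatou's lemma completes the proof.
\end{proof}

For the rate alone, the continuity assumed in \cite{DR25} is sufficient.

\begin{theorem}
\label{t:continuous}
Suppose $\pi(K)+\gamma_2(K)<\infty$ and $F:\Xf\to\Lc_2$ is convex and continuous. Then $\sup_nn\,\Eb\Delta_n^2<\infty$ for every regular version of $F$ on $K$.
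\end{theorem}
\begin{proof}
Cover $K$ by finitely many open balls with centers $y\in K$ and radii $r_y$, such that $F$ is bounded on $y+2r_yB$. Let $K_y$ be the closure of the part of $K$ in the corresponding ball. A dense subset of $K$ is dense in $K_y$, so a regular version on $K$ is regular on $K_y$. Apply Theorem \ref{t:main} to the operators $x\mapsto F(y+r_yx)$ and the sets $(K_y-y)/r_y$, and add the resulting bounds.
\end{proof}

\section{The Cases of Hilbert and Finite-Dimensional Spaces}
\label{s:sharp}

By Chebyshev's inequality, \eqref{main} gives $\Delta_n\le C\sigma\Gamma/\sqrt{n\delta}$ with probability at least $1-\delta$. In no Banach space can the dependence on $\pi(K)$, $n$, or $\delta$ be improved.

\begin{lemma}
\label{l:lower}
Suppose $K\subset B$ and $\pi(K)<\infty$. For all $n\ge1$ and $\delta\in(0,1]$ there is an affine operator with continuous paths and with $\|F(x)\|_2\le1$ on $2B$, such that
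\[
\Pb\big\{\Delta_n\ge c\,(1+\pi(K))/\sqrt{n\delta}\big\}\ge\delta/6 .
\]
\end{lemma}
\begin{proof}
Let $\xi$ equal $\pm\sqrt{n/\delta}$ with probability $\delta/(2n)$ each, and zero otherwise. With probability at least $\delta/e$, exactly one scenario has $\xi\ne0$. If $\pi(K)\le1$, the constant operator $F\equiv\xi$ therefore suffices.

Otherwise, choose a finite family with $\sum_jx_j^*(h)^2\le1$ on $B$, such that $\alpha_j=\max_K|x_j^*|>0$ and $\alpha^2:=\sum_j\alpha_j^2\ge\pi(K)^2/4$. Independently of $\xi$, draw an index $j$ with probability $\alpha_j^2/\alpha^2$, and put $s=\xi\alpha x_j^*/\alpha_j$. Then $Ps=0$ and $\|s(h)\|_2\le\|h\|$. When exactly one scenario has $\xi\ne0$, we have $\max_K|P_ns|=\alpha/\sqrt{n\delta}$. By symmetry, $-P_ns$ attains this value with conditional probability at least $1/2$. We take $F=s/2$.
\end{proof}

In a Hilbert space, a \emph{Hilbert--Schmidt ellipsoid} is a set $T(B)$, where $T$ is a Hilbert--Schmidt operator on $\Xf$.

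\begin{theorem}
\label{t:Hilbert}
Suppose $\Xf$ is a Hilbert space. Then $\pi(K)=\inf\{\|T\|_{\textup{HS}}:K\subset T(B)\}$, and the following statements hold.

\textup{(a)} If $K$ lies in a Hilbert--Schmidt ellipsoid, then every continuous convex operator $F:\Xf\to\Lc_2$ has a regular version on $K$, and $\Eb\Delta_n^2=O(1/n)$. Otherwise, for some bounded linear operator, $\Delta_n=+\infty$ a.s.\ for all versions and all $n$.

\textup{(b)} If $K\subset B$ and $\pi(K)<\infty$, then for every $n$
\[
c\,\frac{1+\pi(K)}{\sqrt n}\le\sup_F\big(\Eb\Delta_n^2\big)^{1/2}\le C\,\frac{1+\pi(K)}{\sqrt n}.
\]
The supremum is over convex operators with $\|F(x)\|_2\le1$ on $2B$ and over their regular versions.
\end{theorem}
\begin{proof}
If $K\subset T(B)$, the left side of \eqref{pi} is at most
\[
\sum_j\|T^*x_j^*\|^2\le\|T\|_{\textup{HS}}^2\sup_{h\in B}\sum_jx_j^*(h)^2 .
\]
Conversely, in \eqref{Pietsch} we have $q(x^*)=\|A^{1/2}x^*\|$ for a positive operator $A$ of trace at most $\pi(K)^2$. Comparing support functions, we get $K\subset A^{1/2}(B)$. This proves the formula for $\pi(K)$.

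Talagrand's estimate for ellipsoids \cite[Ch.~2]{Tal} states that $\gamma_2(T(B))\le C\|T\|_{\textup{HS}}$. Hence $\Gamma\le C(1+\pi(K))$. Part (a) now follows from Theorems \ref{t:version} and \ref{t:continuous}. Part (b) follows from Theorem \ref{t:main} and Lemma \ref{l:lower}.
\end{proof}

For instance, the unit ball of the Sobolev space $H^\alpha(0,1)$, $\alpha>0$, lies in a Hilbert--Schmidt ellipsoid of $\Lc_2(0,1)$ exactly when $\alpha>1/2$. On these balls the theorem covers the running maximum of the stochastic integral from the Introduction. It also applies to compact convex sets of decision rules in the space $\Lc_2(\Omega,\Gc,P;\Rb^m)$ of the partial information model of \cite{DR25}.

In finite dimensions the geometry of the norm plays no role.

\begin{theorem}
\label{t:finite}
Suppose $\dim\Xf=d$, with an arbitrary norm.

\textup{(a)} Under Assumption \textup{\ref{a:main}}, $\Gamma\le C\sqrt d$. Hence, for a regular version, $\Pb\{\Delta_n>\varepsilon\}\le\delta$ as soon as $n\ge C\sigma^2d/(\delta\varepsilon^2)$.

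\textup{(b)} Let $K=B$, $\varepsilon,\delta\in(0,1]$, and $n<d/(4\delta\varepsilon^2)$. Then there is a convex operator with continuous paths and with $\|F(x)\|_2\le4$ on $2B$, for which, with probability at least $\delta/e$, every minimizer $\hat x$ of $P_nf$ on $K$ satisfies $PF(\hat x)=\min_KPF+\varepsilon$.
\end{theorem}
\begin{proof}
The identity of a $d$-dimensional normed space has $2$-summing norm $\sqrt d$ \cite[Thm.~4.17]{DJT}. Thus $\pi(K)\le\pi(B)=\sqrt d$. For $u\le1$, the ball $B$ is covered by $(3/u)^d$ balls of radius $u$, and the entropy bound for $\gamma_2$ gives $\gamma_2(K)\le C\sqrt d$. This proves (a).

For (b), construct $s$ as in the proof of Lemma \ref{l:lower}, with $\alpha\ge\sqrt d/2$. Put $F(x)=s(x)+\varepsilon\|x\|$, so that $PF(x)=\varepsilon\|x\|$. With probability at least $\delta/e$, the norm of $P_ns$ is $\alpha/\sqrt{n\delta}>\varepsilon$. The positively homogeneous function $P_nf$ then has a negative minimum on $B$, so all its minimizers have norm one.
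\end{proof}

Two examples explain the form of Theorem \ref{t:main}.

\begin{example}
\label{e:upper}
\upshape
Let $K=B$ be the Euclidean ball of $\Rb^d$, let $\omega$ be uniform on the unit sphere, and put
\[
f(x,\omega)=\tfrac23e^{d/64}\big(\langle x,\omega\rangle-\tfrac12\big)_+ .
\]
For $x\in2B$, this function is at most $e^{d/64}$. By the standard bound for spherical caps, it is nonzero with probability at most $e^{-d/32}$. So Assumption \ref{a:main} holds with $\sigma=1$, and $\Delta_n$ is of order at most $\sqrt{d/n}$. Yet at $x=\omega_1$ we have $P_nf(x)-PF(x)\ge e^{d/64}/(3n)-1$. Thus the two-sided form of \eqref{main} is false. The operator $-F$ shows that convexity cannot be replaced with Lipschitz continuity.
\end{example}

\begin{example}
\upshape
The term $\gamma_2(K)$ cannot be omitted in general; we adapt a construction of Feldman \cite{Feldman}. Let $\Xf=\ell_1^d$ and $K=\{x:\sum_ix_i^2\le1/d\}$. Testing the right side of \eqref{pi} on the coordinate vectors gives $\pi(K)\le1$. For large $d$, choose $V\subset\{-1,1\}^d$ with $|V|\ge e^{cd}$ and with pairwise inner products at most $d/2$. Let $A$ be a uniformly random subset of $V$, and let $F(x)$ be the largest of the numbers $0$ and $\langle v,x\rangle-1/2$, $v\in A$. Then $|F|\le3/2$ on $2B$, and $F(v/d)=\frac12\1_{\{v\in A\}}$. For $n\le\log_2|V|$, with probability at least $1-1/e$, some $v$ belongs to none of the sampled sets. On this event $\Delta_n\ge1/4$.
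\end{example}

Some room around $K$ is needed as well. For convex integrands that are bounded on $K$ only, empirical minimization can fail even in the plane \cite{Feldman}.

\section{Optimization with Sampled Dominance Constraints}
\label{s:risk}

We now apply Theorem \ref{t:main} to problem \eqref{problem}.

\begin{assumption}
\label{a:risk}
The operators $F$ and $-G$ satisfy Assumption \textup{\ref{a:main}} and are sampled through regular versions. The functional $\varrho:\Lc_1\to\Rb$ is convex, nondecreasing, law invariant, and Lipschitz continuous with constant $L$. The benchmark $Y$ is integrable, and problem \eqref{problem} is feasible.
\end{assumption}

Every finite law invariant coherent risk measure on $\Lc_1$ is admissible. For the Average Value-at-Risk with tail probability $\alpha$, we have $L=1/\alpha$.

\begin{lemma}
\label{l:risk}
\textup{(a)} Suppose $Z,Z'\in\Lc_1$ satisfy $P(Z-\eta)_+\le P(Z'-\eta)_++\varepsilon$ for all $\eta\in\Rb$. Then $\varrho(Z)\le\varrho(Z')+L\varepsilon$, and $H^{(-2)}_{-Z}(p)\ge H^{(-2)}_{-Z'}(p)-\varepsilon$ for all $p\in(0,1]$.

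\textup{(b)} For every $Z\in\Lc_2$, we have $\Eb\sup_\eta|(P_n-P)(Z-\eta)_+|^2\le C\|Z\|_2^2/n$.
\end{lemma}
\begin{proof}
(a) Let $q_Z$ denote the quantile function. The identity
\[
-H^{(-2)}_{-Z}(p)=\int_{1-p}^1q_Z(u)\,\D u=\inf_\eta\big[p\eta+P(Z-\eta)_+\big],
\]
see \cite{OR}, gives the second assertion. Take $\zeta\in\partial\varrho(Z)$; then $0\le\zeta\le L$. By law invariance, we may assume that $Z'$ is comonotone with $\zeta$. The Hardy--Littlewood inequality yields
\[
\varrho(Z)-\varrho(Z')\le P\big[\zeta(Z-Z')\big]\le\int_0^1q_\zeta\,(q_Z-q_{Z'})\,\D u=\int_0^L\!\!\int_{\{q_\zeta>r\}}(q_Z-q_{Z'})\,\D u\,\D r .
\]
Each set $\{q_\zeta>r\}$ is empty or an interval with right end $1$. Hence each inner integral is at most $\varepsilon$.

(b) Since $(Z-\eta)_+=Z-\eta+(\eta-Z)_+$, it suffices to consider $\eta\ge0$. Symmetrize with random signs $\epsilon_i$ and arrange the sampled values as $Z_1\ge\dots\ge Z_n$. Then $(Z_i-\eta)_+=c_i(Z_i)_+$, with $1\ge c_1\ge\dots\ge c_n\ge0$. By Abel summation, $|\sum_i\epsilon_i(Z_i-\eta)_+|\le\max_m|\sum_{i\le m}\epsilon_i(Z_i)_+|$. Doob's inequality gives the claim.
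\end{proof}

Let $\varphi(x)=\varrho(F(x))$, and let $\varphi^*$ be the optimal value of \eqref{problem}. We denote by $\varphi_n(x)$ the value of $\varrho$ at the empirical distribution of the cost, and by $H_n(x,p)$ the empirical counterpart of $H^{(-2)}_{G(x)}(p)$. Decisions with an infinite sampled value are declared infeasible. For $b\in\Rb$, consider the sampled problem
\begin{equation}
\label{sampled}
\min\big\{\varphi_n(x):\ x\in K,\ \ H_n(x,p)\ge H^{(-2)}_Y(p)+b\ \text{ for all }p\in J\big\}.
\end{equation}

\begin{theorem}
\label{t:risk}
Suppose Assumption \textup{\ref{a:risk}} holds, $\varepsilon>0$, $\delta\in(0,1)$, and
\[
n\ge\frac{C\sigma^2\Gamma^2}{\delta\varepsilon^2}.
\]
Then each of the following statements holds with probability at least $1-\delta$.

\textup{(a)} Problem \eqref{sampled} with $b=-\varepsilon$ is feasible, and each of its optimal solutions $\hat x$ satisfies
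\[
\varphi(\hat x)\le\varphi^*+L\varepsilon,\qquad H^{(-2)}_{G(\hat x)}(p)\ge H^{(-2)}_Y(p)-2\varepsilon\quad\text{for all }p\in J .
\]

\textup{(b)} Suppose that some $\tilde x\in K$ satisfies all dominance constraints with a margin $\mu\ge2\varepsilon$. Then problem \eqref{sampled} with $b=\varepsilon$ is feasible. Each of its optimal solutions $\hat x$ is feasible for \eqref{problem}, and $\varphi(\hat x)\le\varphi^*+L\varepsilon(1+4\sigma/\mu)$.
\end{theorem}
\begin{proof}
By compactness and continuity, \eqref{problem} has a solution $x^*$. In case (a), put $x^\circ=x^*$. In case (b), put $x^\circ=(1-2\varepsilon/\mu)x^*+(2\varepsilon/\mu)\tilde x$. The function $x\mapsto H^{(-2)}_{G(x)}(p)$ is concave, so in case (b) the point $x^\circ$ satisfies the constraints with the margin $2\varepsilon$. As $\varphi$ is convex and $\varphi(\tilde x)-\varphi^*\le2L\sigma$, it also satisfies $\varphi(x^\circ)\le\varphi^*+4L\sigma\varepsilon/\mu$.

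Apply Theorem \ref{t:main} to $F$ and $-G$, and Lemma \ref{l:risk}(b) to $F(x^\circ)$ and $-G(x^\circ)$. With probability at least $1-\delta$, all four deviations are at most $\varepsilon/2$. On this event, Lemma \ref{l:risk}(a) shows that $x^\circ$ is feasible for \eqref{sampled} and that $\varphi_n(x^\circ)\le\varphi(x^\circ)+L\varepsilon/2$. It also shows that every feasible point $x$ of \eqref{sampled} satisfies
\[
\varphi(x)\le\varphi_n(x)+L\varepsilon/2,\qquad H^{(-2)}_{G(x)}(p)\ge H^{(-2)}_Y(p)+b-\varepsilon/2\quad\text{for all }p\in J.
\]
Both statements follow from $\varphi_n(\hat x)\le\varphi_n(x^\circ)$.
\end{proof}

Part (a) needs no constraint qualification and allows the full dominance relation, $J=(0,1]$. The hypothesis of part (b) is the uniform inverse dominance condition of \cite{DR25}, with its margin made explicit. In dimension $d$, the sample size is $C\sigma^2d/(\delta\varepsilon^2)$. By Theorem \ref{t:finite}(b), this order cannot be improved even for the expected value without constraints.

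\section*{Conclusions}

For convex operators with square-integrable values, sampling can be justified without hypotheses on sample paths. On a compact convex set $K$, finiteness of $\pi(K)$ is exactly what is needed for all continuous convex operators to have convex integrands. A second-moment bound on a ball of twice the radius then controls the underestimation of all tails at all decisions, at the rate $(1+\pi(K)+\gamma_2(K))/\sqrt n$. This rate is exact for compact convex subsets of the unit ball of a Hilbert space, and for the unit balls of finite-dimensional spaces. It gives feasibility and optimality guarantees for the sampled problem with a law invariant $\Lc_1$-Lipschitz risk functional and dominance constraints. For other sets in Banach spaces, we have shown that the term $\gamma_2(K)$ cannot simply be dropped, but we do not claim that it is always the smallest possible.

\end{document}
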